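# Lower Bounds on the Number of Rectangular Bins for Any Density in Random Orientation

Claude

*Autonomous unpublished manuscript*

Let $f$ be any density on $\mathbb R^d$, $d\ge2$, and let the coordinate axes be oriented at random. A histogram with disjoint rectangular bins parallel to these axes needs at least $(c_\varepsilon d)^{d/2}$ nonempty bins, and as many observations, to reach a mean total variation error of $\varepsilon<1$. It also needs at least $(c/\varepsilon)^{d-1}$ bins. No smoothness is assumed, and each bin may be chosen with full knowledge of the density and the data. The uniform density on a ball shows that the first bound is sharp up to the value of $c_\varepsilon$ and that the exponent in the second is sharp.

KEY WORDS: Adaptive histogram; Curse of dimensionality; Density estimation trees; Oversmoothing.

## 1. INTRODUCTION

Terrell and Scott (1985) showed that the number of bins can be bounded below without knowing the density: for any sufficiently smooth density on the line, the asymptotically optimal equal-width histogram has at least $(2n)^{1/3}$ bins. Their method was to find the most favorable case. Terrell (1990) carried it to regular meshes in several dimensions.

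Multivariate histograms, however, are often built by letting the data choose rectangles of unequal sizes and shapes (Lugosi and Nobel 1996; Klemelä 2009; Ram and Gray 2011). The hope is that for favorable densities such a partition will be far smaller than a regular mesh. An expansion in the bin width cannot test this hope, since the bins need not be small and the favorable density need not be smooth.

In this article we bound the most favorable case over all densities and all systems of disjoint rectangular bins, when the axes are unrelated to the density. At any fixed accuracy, the least possible number of bins is $d^{d/2}e^{O(d)}$. A regular mesh on a ball already achieves this.

## 2. ADAPTIVE HISTOGRAMS AND THEIR ERROR

Throughout, $d\ge2$, sets are Borel, and $|A|$ is Lebesgue measure. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

For a rotation $U\in SO(d)$, a *$U$-box* is a set $U(I_1\times\cdots\times I_d)$, where the $I_i$ are bounded intervals. Let $\mathcal B_N(U)$ be the class of unions of at most $N$ disjoint $U$-boxes. Let $\mathcal H_N(U)$ be the class of densities that are constant on each of at most $N$ disjoint $U$-boxes and zero elsewhere. Empty bins are therefore not counted. With $\mathrm{TV}(f,g)=\frac12\int|f-g|$, define

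$$e_N(f,U)=\inf_{g\in\mathcal H_N(U)}\mathrm{TV}(f,g),\qquad e_N(f)=E\,e_N(f,U),\tag{2.1}$$

where $U$ is uniformly distributed on $SO(d)$. The bins and their heights are chosen after $U$ is seen. Infima and suprema over boxes may be restricted to rational endpoints, so they are measurable.

Some condition on orientation is unavoidable. The uniform density on a box is itself a one-bin histogram, and it remains one under translation and rescaling. Averaging over $U$ is the same as fixing the axes and rotating the density at random. If $f$ is spherically symmetric, then $e_N(f,U)=e_N(f)$ for every $U$.

Earlier lower bounds are of three kinds.

1. Distribution-free bounds concern a regular mesh or a kernel estimator. Besides the oversmoothing bounds, see Devroye and Penrod (1984), Devroye and Györfi (1985), and Devroye (1989).
2. Minimax bounds apply to all estimators but describe the worst density in a class (Stone 1980; De, Long, and Servedio 2018).
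3. Other bounds restrict the target. Scott and Wand (1991) studied kernel estimates of particular multivariate densities. Bengio, Delalleau, and Simard (2010) exhibited functions that require large trees. Davydov (2012) found the limiting order of approximation of a smooth function by constants on convex cells in fixed dimension.

We know of no earlier bound on (2.1) that holds for all densities.

## 3. BOUNDS FOR ALL DENSITIES

Our main result is the following.

*Theorem 1.* For every density $f$ on $\mathbb R^d$ and every $1\le N<d^{d/2}$, the error (2.1), averaged over orientations, satisfies

$$e_N(f)\ge 1-\frac{C}{\log(\sqrt d\,N^{-1/d})}.$$

Consequently, $e_N(f)\le\varepsilon<1$ implies $N\ge(e^{-C/(1-\varepsilon)}\sqrt d)^d$.

Thus if $N^{1/d}=o(\sqrt d)$, the best histogram becomes asymptotically singular to the density in most orientations. This happens, for example, when $N=1000^d$, however the density is chosen in each dimension. The next bound is informative in low dimensions as well.

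*Theorem 2.* For every density $f$ on $\mathbb R^d$ and every $N\ge1$, the error averaged over orientations satisfies $e_N(f)\ge cN^{-1/(d-1)}$.

One density shows the sharpness of both.

*Theorem 3.* Let $f$ be uniform on a ball, and let $U$ be any rotation. Then (a) $e_N(f,U)\le C\sqrt d\,N^{-1/(d-1)}$ for every $N$; and (b) for every $n$, the histogram of $n$ observations on a suitable fixed mesh of equal cubical $U$-boxes has expected total variation error at most $C\sqrt d\,n^{-1/(d+2)}$.

Both lower bounds reduce to statements about sets. For $g\in\mathcal H_N(U)$ and $u>0$, put $A_u=\{f>u\}$ and $B_u=\{g>u\}$. Then $B_u\in\mathcal B_N(U)$, both $|A_u|$ and $|B_u|$ integrate to 1, and

$$1-\mathrm{TV}(f,g)=\int_0^\infty|A_u\cap B_u|\,du,\qquad 2\,\mathrm{TV}(f,g)=\int_0^\infty|A_u\triangle B_u|\,du.\tag{3.1}$$

The proof of Theorem 1 has three steps. In Section 4 we show that most of any set of volume 1 is thin, in the sense that no normal distribution with standard deviation much larger than $d^{-1/2}$ gives it much probability. In Section 5 we show that a randomly oriented cube is exponentially unlikely to lie substantially in a thin set. In Section 6 we use this to limit the number of long sides that a useful bin can have.

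## 4. THIN SETS

Let $\gamma_s$ be the $N(0,s^2I)$ density, and let $G$ be a standard normal vector in $\mathbb R^d$. The first lemma says that a normal mixture cannot be flat in high dimension. Its main ingredient is the inequality of Eldan and Lee (2018) and Lehec (2016) stated in Appendix A.

*Lemma 1.* Let $|D|\le1$, $0<s\le1$, and $t=s\sqrt d$. Then (a) $\|1_D*\gamma_s\|_2^2\le e^{-t^2}|D|$; and (b) if $\nu$ is a probability measure and $\nu*\gamma_s>a>0$ on $D$, then $a|D|\le C/t$.

*Proof.* (a) Write $\hat v(\xi)=\int v(x)e^{-2\pi ix\cdot\xi}dx$. Let $k=s^{-2}\ge1$, with conjugate exponent $k'$. The Hölder and Hausdorff–Young inequalities give

$$\int|\hat 1_D|^2e^{-4\pi^2s^2|\xi|^2}d\xi\le\|\hat1_D\|_{2k'}^2\Big(\int e^{-4\pi^2|\xi|^2}d\xi\Big)^{1/k}\le|D|^{1+1/k}(4\pi)^{-t^2/2}.$$

Since $4\pi>e^2$, part (a) follows.

(b) Put $F=\nu*\gamma_s$, $F_2=F*\gamma_s$, $r=e^{t^2/2}$, and $\Omega=\{F_2>a/r\}$. Markov's inequality gives $|\Omega|\le r/a$ and $a|D|\le1$.

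For each $x$, the function $\zeta\mapsto F(x+s\zeta)/F_2(x)$ has mean 1 under the standard normal law. Its logarithm has Hessian at least $-I$, because $\log F(z)+|z|^2/(2s^2)$ is convex. For $x\notin\Omega$, inequality (A.1) therefore gives

$$(1_D*\gamma_s)(x)\le P\{F(x+sG)>a\}\le\frac{CF_2(x)}{a\sqrt{\log r}}.$$

On $\Omega$ we use the Cauchy–Schwarz inequality and part (a). Since $|D|=\int1_D*\gamma_s$,

$$a|D|\le\frac{C}{\sqrt{\log r}}+a\Big(\frac ra\,e^{-t^2}|D|\Big)^{1/2}\le\frac{\sqrt2\,C}{t}+e^{-t^2/4}.$$

The last term is at most $1/t$. ∎

*Lemma 2.* Let $|A|=1$, $0<s\le1$, and $0<\delta<1$. There is a set $D\subset A$ with

$$|A\setminus D|\le\delta,\qquad\sup_y\,(1_D*\gamma_s)(y)\le\frac{C}{\delta s\sqrt d}.$$

*Proof.* Let $\mathcal K$ be the set of functions $\phi$ with $0\le\phi\le1_A$ and $\int\phi\ge1-\delta/2$. It is convex and weakly compact in $L^2$. Put $a=2C/(\delta s\sqrt d)$, with $C$ from Lemma 1(b).

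For any probability measure $\nu$, that lemma shows that the indicator $\phi$ of $A\cap\{\nu*\gamma_s\le a\}$ belongs to $\mathcal K$. It satisfies

$$\int(\phi*\gamma_s)\,d\nu=\int\phi\,(\nu*\gamma_s)\le a.\tag{4.1}$$

Now let $Y$ be a finite set. The vectors $((\phi*\gamma_s)(y))_{y\in Y}$, for $\phi\in\mathcal K$, form a compact convex set. If none of them had all coordinates at most $a$, a separating hyperplane would give a probability measure $\nu$ on $Y$ for which (4.1) fails for every $\phi\in\mathcal K$. So some $\phi\in\mathcal K$ has $\phi*\gamma_s\le a$ on $Y$. By weak compactness, a single $\phi\in\mathcal K$ has this property on all of $\mathbb R^d$.

Take $D=\{\phi\ge\frac12\}$. Then $1_D\le2\phi$ and $|A\setminus D|\le2\int_A(1-\phi)\le\delta$. ∎

## 5. CUBES IN THIN SETS

Let $1\le m\le d$ and $b>0$. Let $T$ be uniform on the $m$-dimensional cube $[-b/2,b/2]^m\times\{0\}\subset\mathbb R^d$ and independent of $U$. For a set $D$, write

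$$\rho_D(y,U)=P_T\{y+UT\in D\}.$$

This is the proportion of the rotated cube centered at $y$ that lies in $D$.

The next lemma says that an average over the rotated cube has exponential moments no larger than an average of $m/2$ independent points would have.

*Lemma 3.* For every bounded measurable $\psi$ on $\mathbb R^d$,

$$E_U\exp\Big\{\frac m2E_T\,\psi(UT)\Big\}\le\big(E\,e^{\psi(UT)}\big)^{m/2}.$$

This is a continuous form of the Brascamp–Lieb inequality on the rotation group due to Barthe, Cordero-Erausquin, Ledoux, and Maurey (2011). Appendix B proves it by the heat flow method of Carlen, Lieb, and Loss (2004). We use it to obtain a sampling bound, related in spirit to that of Klartag and Regev (2011) for random subspaces.

*Lemma 4.* There is an absolute constant $c_0>0$ with the following property. Suppose that $0<\alpha\le1$, $64/\alpha\le m\le d$, $L\ge1$, and $s=(b/6)\sqrt{m/d}$. If $|D|\le1$ and $\sup(1_D*\gamma_s)\le c_0\sqrt\alpha\,e^{-L}$, then

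$$E\,\big|\{y:\rho_D(y,U)\ge\alpha/2\}\big|\le(2e^{-\alpha L/8})^{m/2}.$$

*Proof.* We first compare $UT$ with a normal mixture. Put

$$W(z)=\frac{12|z|^2}{mb^2},\qquad\lambda=\frac8{\sqrt{\alpha m}}\le1,\qquad\Sigma=\{z:|W(z)-1|\le\lambda/4\}.$$

The variable $W(T)$ has mean 1 and variance $4/(5m)$, so $P\{T\notin\Sigma\}\le\alpha/4$. By (A.2), its density is at most $C\sqrt m$. On $\Sigma$ we have $|\log W|\le\lambda/2$, and at these values of $\log W$ the density of $\log W(T)$ is also at most $C\sqrt m$.

Let $Z=\{\Theta mb^2/(12d)\}^{1/2}G$, where $\log\Theta$ is uniform on $[-\lambda,\lambda]$ and independent of $G$. Then $\log W(Z)=\log\Theta+\log(|G|^2/d)$. By Chebyshev's inequality, with probability at least $\frac12$,

$$|\log(|G|^2/d)|\le4/\sqrt d\le\lambda/2.$$

Hence the density of $\log W(Z)$ is at least $1/(4\lambda)$ on $[-\lambda/2,\lambda/2]$.

Both $UT$ and $Z$ are spherically symmetric. It follows that on $\Sigma$ the law of $UT$ is at most $C_1/\sqrt\alpha$ times the law of $Z$, for an absolute constant $C_1$. Given $\Theta$, the vector $Z$ is normal with variance at least $mb^2/(12ed)\ge s^2$ in each coordinate. Therefore $P\{y+Z\in D\}\le\sup(1_D*\gamma_s)$. Taking $c_0=1/C_1$, we obtain

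$$w(y):=P\{y+UT\in D,\ T\in\Sigma\}\le e^{-L},\qquad\int w\le|D|\le1.$$

Next apply Lemma 3 to $\psi(z)=L\,1_D(y+z)1_\Sigma(z)$, and write $E_T\psi(UT)=L\rho'$. Since $(1+x)^{m/2}\le1+2^{m/2}x$ on $[0,1]$,

$$E_U\big(e^{mL\rho'/2}-1\big)\le\{1+e^Lw(y)\}^{m/2}-1\le2^{m/2}e^Lw(y).$$

If $\rho_D(y,U)\ge\alpha/2$, then $\rho'\ge\alpha/4$. Put $v=m\alpha L/8$, so that $v\ge8L\ge8$. Markov's inequality and integration over $y$ give

$$E\,\big|\{y:\rho_D(y,U)\ge\alpha/2\}\big|\le\frac{2^{m/2}e^L}{e^v-1}\le2^{m/2}e^{-v/2}.\qquad∎$$

## 6. BINS WITH LONG SIDES

The following lemma is Theorem 1 for sets.

*Lemma 5.* There is an absolute constant $K$ such that, if $0<\alpha\le1$ and $\sqrt d\,N^{-1/d}\ge e^{36K/\alpha}$, then every set $A$ of finite measure satisfies

$$E\sup_{B\in\mathcal B_N(U)}\big(|A\cap B|-\alpha|B|\big)\le3\alpha|A|.$$

*Proof.* By scaling, assume that $|A|=1$. We will take $K\ge50$, so the hypothesis implies $\sqrt d\ge128/\alpha$. We construct exceptional sets that do not depend on $B$, and show that outside them every large box meets $A$ in a proportion at most $\alpha$.

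*Step 1: Cutting a box into cubes.* Fix a set $D$, a dimension $m$, and a length $b$, and use the coordinates given by $U$. Divide each axis into intervals of length $b$, with independent uniform origins.

For a point $x$ and a set $S$ of $m$ coordinates, let $Q_S(x)$ be the $m$-dimensional cube obtained by letting each coordinate in $S$ range over the mesh interval that contains it. Call this cube *heavy* if a proportion at least $\alpha/2$ of it lies in $D$. Let $H$ be the set of $x$ for which some $Q_S(x)$ is heavy.

The displacement of $x$ from the center of $Q_S(x)$ is uniform on a centered cube. The law of $U$ is invariant under right multiplication by signed permutations of determinant 1. Hence

$$E|H|\le\binom dm\,E\,\big|\{y:\rho_D(y,U)\ge\alpha/2\}\big|.\tag{6.1}$$

Let $R$ be a $U$-box with sides $I_1,\ldots,I_d$. Call coordinate $i$ *free* at $x\in R$ if the mesh interval containing $x_i$ lies in $I_i$. For fixed origins and $x$ uniform in $R$, these events are independent and have probabilities at least $1-2b/|I_i|$. Let $\eta$ be the probability that fewer than $m$ coordinates are free.

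The set of $x\in R$ whose first $m$ free coordinates form a given set $S$ is a union of cubes $Q_S$. Applying Fubini's theorem on each such set gives

$$|D\cap R|\le(\eta+\alpha/2)|R|+|R\cap H|.\tag{6.2}$$

*Step 2: One very long side.* Use Step 1 with $D=A$, $m=1$, and $b=d^3$, and call the resulting set $H_0$. Let $\theta$ be a uniform unit vector.

For every $x$, the quantity $\int_0^\infty P\{x+r\theta\in A\}\,dr$ is the integral over $A$ of a decreasing function of the distance from $x$. It is largest when $A$ is the ball of volume 1 centered at $x$. It then equals the radius of that ball, which is at most $\sqrt d/2$.

The distance between two independent uniform points of a segment of length $b$ has density at most $2/b$. Expanding the square therefore gives $E\int\rho_A(y,U)^2dy\le\sqrt d/b$. By (6.1) and Markov's inequality,

$$E|H_0|\le\frac{4d^{3/2}}{\alpha^2b}\le\alpha.$$

If $R$ has a side of length at least $d^4$, then $\eta\le2/d\le\alpha/2$, and (6.2) gives

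$$|A\cap R|\le\alpha|R|+|R\cap H_0|.\tag{6.3}$$

*Step 3: Many moderately long sides.* Put $\beta=2K/\alpha$ and $J=\lfloor(\log d)/\beta\rfloor$. The hypothesis gives $J\ge2$. For $2\le j\le J$, define

$$m_j=\lfloor2^{-j}d\rfloor,\qquad s_j=\frac{e^{j\beta/2}}{\sqrt d},\qquad b_j=6s_j\sqrt{d/m_j},\qquad L_j=\frac{48j}\alpha.$$

Then $s_j\le1$. Since $2^j\le e^{j\beta/2}\le\sqrt d$, we also have $m_j\ge2^{-j-1}d\ge64/\alpha$.

Lemma 2 provides $D_j\subset A$ with

$$|A\setminus D_j|\le\alpha2^{-j},\qquad\sup(1_{D_j}*\gamma_{s_j})\le C\alpha^{-1}2^je^{-Kj/\alpha}.$$

Fix the absolute constant $K$ so large that the last bound is at most $c_0\sqrt\alpha\,e^{-L_j}$ for all $j\ge2$ and $\alpha\le1$. Because $K\ge50$, we also have $4b_j\le e^{j\beta}/\sqrt d$.

Use Step 1 with $D_j$, $m_j$, and $b_j$. By (6.1), Lemma 4, and $\binom dm\le(ed/m)^m$, the resulting set $H$ satisfies

$$E|H|\le\big(e\,2^{j+1}\sqrt2\,e^{-3j}\big)^{m_j}\le e^{-jm_j}\le\alpha2^{-j}.$$

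Let $H_j=H\cup(A\setminus D_j)$. Then $\sum_{j=2}^JE|H_j|\le\alpha$.

Suppose that $R$ has at least $2^{2-j}d$ sides of length at least $e^{j\beta}/\sqrt d$. Then at least $4m_j$ coordinates are each free with probability at least $\frac12$. Hoeffding's inequality gives $\eta\le e^{-m_j/2}\le\alpha/2$, so

$$|A\cap R|\le\alpha|R|+|R\cap H_j|.\tag{6.4}$$

*Step 4: The remaining boxes are small.* Let $R$ be covered by neither Step 2 nor Step 3, and put $\ell_i=\log(\sqrt d\,|I_i|)$. Then

$$\ell_i\le\tfrac92\log d\le\tfrac92\beta(J+1).$$

Moreover, for $0\le j\le J$, at most $d\min(1,2^{2-j})$ of the $\ell_i$ are as large as $j\beta$. Therefore

$$\sum_i\ell_i\le\beta d\sum_{j=0}^{J-1}\min(1,2^{2-j})+\tfrac92\beta d\,(J+1)2^{2-J}\le\Big(4+\frac{27}2\Big)\beta d=\frac{35Kd}\alpha.$$

Thus $|R|\le(e^{35K/\alpha}/\sqrt d)^d$. By hypothesis, any $N$ such boxes have total volume at most $e^{-Kd/\alpha}\le\alpha$.

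Finally, let $B\in\mathcal B_N(U)$. Apply one of (6.3), (6.4), and the volume bound to each of its boxes. Since the boxes are disjoint,

$$|A\cap B|-\alpha|B|\le\alpha+|H_0|+\sum_{j=2}^J|H_j|.$$

The right side does not depend on $B$. Its expectation over $U$ and the mesh origins is at most $3\alpha$. ∎

*Proof of Theorem 1.* Put $\alpha=36K/\log(\sqrt d\,N^{-1/d})$. We show that $e_N(f)\ge1-4\alpha$, which is trivial if $\alpha>1$. By (3.1), every $g\in\mathcal H_N(U)$ satisfies

$$1-\mathrm{TV}(f,g)\le\alpha+\int_0^\infty\sup_{B\in\mathcal B_N(U)}\big(|A_u\cap B|-\alpha|B|\big)\,du.$$

Take the supremum over $g$ and then the expectation over $U$. Lemma 5 gives $1-e_N(f)\le4\alpha$. ∎

## 7. THE RATE IN THE NUMBER OF BINS

Theorem 2 comes from comparing high frequencies. A union of few boxes has little Fourier mass far from the coordinate hyperplanes, whereas every set has a substantial Fourier tail. For the second fact we use the subadditivity argument of Kindler and O'Donnell (2012).

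Let $\mu_A$ be the image of the measure $|\hat1_A(\xi)|^2d\xi$ under $\xi\mapsto2\pi\xi$, so that $\int e^{i\xi\cdot z}\mu_A(d\xi)=|A\cap(A+z)|$.

*Lemma 6.* If $|A|=1$ and $0<b\le1$, then $\mu_A\{|\xi|\ge\sqrt d/b\}\ge b/54$.

*Proof.* Put

$$\varphi(s)=E|A\setminus(A+sG)|=\int(1-e^{-s^2|\xi|^2/2})\,\mu_A(d\xi).$$

The first form shows that $\varphi(ks)\le k\varphi(s)$ for positive integers $k$. The second shows that $\varphi$ is increasing. Lemma 1(a) with $t=1$ gives $\varphi(\sqrt{2/d})\ge1-e^{-1}>\frac12$. Hence $\varphi(s)\ge s\sqrt d/6$ for $s\le d^{-1/2}$.

Take $s=b/(3\sqrt d)$. If $|\xi|<\sqrt d/b$, then $q=e^{-s^2|\xi|^2/2}$ exceeds $0.9$, so $1-q^4\ge3(1-q)$. Consequently,

$$2\varphi(s)\ge\varphi(2s)\ge3\varphi(s)-3\mu_A\{|\xi|\ge\sqrt d/b\}.$$

The tail is therefore at least $\varphi(s)/3\ge b/54$. ∎

*Proof of Theorem 2.* By (3.1) and scaling, it is enough to take $|A|=1$ and show that

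$$\varepsilon:=E\inf_{B\in\mathcal B_N(U)}|A\triangle B|\ge cN^{-1/(d-1)}.$$

For $0<b\le1$, write $\xi_i=\xi\cdot Ue_i$ and

$$\Psi_U(\xi)=\prod_{i=1}^d\frac{b^2\xi_i^2}{1+b^2\xi_i^2}.$$

The operator with this multiplier acts in each coordinate by $v\mapsto v-v*k_b$, where $k_b(x)=e^{-|x|/b}/(2b)$. For every interval $I$, we have $\|1_I-1_I*k_b\|_1\le2b$. The operator thus sends $1_B$, for $B\in\mathcal B_N(U)$, to a function of $L^1$ norm at most $N(2b)^d$. Integrating that function over $B$ gives

$$\int\Psi_U\,d\mu_B\le N(2b)^d.\tag{7.1}$$

If $\theta$ is a uniform unit vector, the density of $\sqrt d\,\theta_1$ is bounded on $[-1,1]$, uniformly in $d\ge2$. Hence $E\log\{1+1/(d\theta_1^2)\}\le C_2$ for an absolute constant $C_2$. For each fixed $\xi$ with $|\xi|\ge\sqrt d/b$, it follows that $E\log\{1/\Psi_U(\xi)\}\le C_2d$. With probability at least $\frac12$, therefore, $\xi$ lies in $\Gamma_U=\{\Psi_U\ge e^{-2C_2d}\}$.

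Put $C_3=2e^{2C_2}$. Plancherel's identity and (7.1) give

$$\mu_A(\Gamma_U)\le2|A\triangle B|+2\mu_B(\Gamma_U)\le2|A\triangle B|+2N(C_3b)^d.$$

Minimize over $B$, average over $U$, and apply Lemma 6 to obtain

$$b/54\le4\varepsilon+4N(C_3b)^d.$$

With $b=(432NC_3^d)^{-1/(d-1)}$, the last term equals $b/108$. Hence

$$\varepsilon\ge b/432\ge(432\,C_3)^{-2}N^{-1/(d-1)}.\qquad∎$$

*Proof of Theorem 3.* Let $A$ be a ball of volume 1, and let $f=1_A$. By Stirling's formula, its radius $r$ is at least $\sqrt d/5$, and its central sections have area at most $C$. Thus $|A\setminus(A+z)|\le C|z|$. We use meshes of side $h\le1$; the claims are trivial when the value chosen for $h$ exceeds 1.

(a) Place a cubical mesh with uniform origin on the first $d-1$ coordinates. Over each cell whose center lies in the projection of $A$, form the box whose last side is the chord of $A$ above that center. Let $B$ be the union of these boxes.

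A point $x$ lies in $B$ exactly when $x+Z\in A$, where $Z$ is the displacement to the cell center. The law of $Z$ does not depend on $x$, and $|Z|\le h\sqrt d$. So some origin gives $|A\triangle B|\le Ch\sqrt d$.

The cells used lie in a ball of radius $r+h\sqrt d\le6r$, so there are at most $(C_4/h)^{d-1}$ of them, for an absolute constant $C_4$. Take $h=C_4N^{-1/(d-1)}$ and use $\mathrm{TV}(1_A,1_B/|B|)\le|A\triangle B|$. If $|B|=0$, the claimed bound is at least 1 and is trivial.

(b) Use a mesh in all $d$ coordinates, and let $\bar f$ be the cellwise average of $f$. A cell with proportion $p$ in $A$ contributes $h^dp(1-p)$ to $\mathrm{TV}(f,\bar f)$. Averaged over origins, the total is

$$E|A\setminus(A+Z-Z')|\le Ch\sqrt d,$$

where $Z$ and $Z'$ are independent and uniform on a cell. Fix an origin that does at least this well.

At most $(6/h)^d$ cells meet $A$. By the Cauchy–Schwarz inequality, the histogram $\hat f$ satisfies $E\,\mathrm{TV}(\hat f,\bar f)\le\frac12\{(6/h)^d/n\}^{1/2}$. Take $h=6n^{-1/(d+2)}$. ∎

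## 8. APPLICATIONS

*Sample size.* Suppose that a rule covers $n$ observations with disjoint $U$-boxes and assigns each box its relative frequency divided by its volume. The rule may use both the data and $f$. At most $n$ bins are nonempty, so the estimate belongs to $\mathcal H_n(U)$, and its error is at least $e_n(f,U)$ for every sample.

An error of $\varepsilon<1$, averaged over samples and orientations, therefore requires

$$n\ge\max\big\{(e^{-C/(1-\varepsilon)}\sqrt d)^d,\ (c/\varepsilon)^{d-1}\big\}.$$

This covers histograms on $k$-d trees, dyadic trees, and density estimation trees, whatever the splitting and pruning criteria. Together with Theorem 3(b), it shows that for fixed $\varepsilon\in(0,1)$ the smallest sufficient sample size, over all densities and all such rules, satisfies $\log n=\frac12d\log d+O(d)$.

*Squared error.* The lower bounds transfer to the criterion used by Terrell and Scott. Let $f$ be any nonzero square-integrable function. Let $g\ne0$ be any linear combination of the indicators of $N$ disjoint $U$-boxes. Put

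$$p=f^2/\|f\|_2^2,\qquad q=g^2/\|g\|_2^2,\qquad\kappa=\int\sqrt{pq}.$$

Then $q\in\mathcal H_N(U)$, and the Cauchy–Schwarz inequality gives $\mathrm{TV}(p,q)^2\le1-\kappa^2$. Projecting $f$ on the span of $g$, we find

$$\frac{\int(f-g)^2}{\int f^2}\ge1-\kappa^2\ge e_N(p,U)^2.$$

The least relative squared error, averaged over orientations, is thus at least $e_N(p)^2$. If $N^{1/d}=o(\sqrt d)$, it tends to 1, which is the error of the estimate zero.

## 9. CONCLUSIONS

The idea of bounding the number of bins by the most favorable case survives without smoothness, equal bin widths, or large-sample expansions. For randomly oriented axes and any fixed accuracy, the answer is $d^{d/2}$ up to a factor exponential in $d$. A rectangular histogram that does substantially better must be exploiting an alignment between its axes and the density. For a spherically symmetric density there is no such alignment, and the bounds hold even when the axes are chosen from the data.

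The results have three limits. First, our constant in Theorem 1 is large, so that theorem describes growth with dimension and is not a numerical rule of thumb. Second, identity (3.1) is used for estimates that are constant on disjoint bins, so frequency polygons and averages of histograms are not covered. Third, the lower bounds give the factors $\sqrt d$ and $1/\varepsilon$ per coordinate separately, whereas the upper bound contains their product. We expect that $(c\sqrt d/\varepsilon)^{d-1}$ bins are necessary for all $\varepsilon\le\frac12$, but we have not proved this.

## APPENDIX A

Two published results are used without proof, in addition to standard inequalities.

*Gaussian anticoncentration* (Lehec 2016, sharpening Eldan and Lee 2018). There is an absolute constant $C$ such that, in every dimension, if $F$ is smooth and positive, $EF(G)=1$, and $\nabla^2\log F\ge-I$, then

$$P\{F(G)>r\}\le\frac{C}{r\sqrt{\log r}},\qquad r>1.\tag{A.1}$$

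*Local limit theorem* (Petrov 1975, chap. VII). For independent, identically distributed variables with finite positive variance, if some partial sum has a bounded density, then the densities of the standardized sums converge uniformly to the normal density.

If $V_1,V_2,\ldots$ are independent and uniform on $[-\frac12,\frac12]$, then $V_1^2+V_2^2$ has density at most $\pi$. Hence

$$V_1^2+\cdots+V_m^2\ \text{ has density at most }\ C/\sqrt m,\qquad m\ge2.\tag{A.2}$$

## APPENDIX B: PROOF OF LEMMA 3

The law of $UT$ is absolutely continuous, so by bounded approximation we may assume that $\psi$ is smooth.

Identify the tangent vector $UM$ at $U\in SO(d)$ with the skew-symmetric matrix $M$. Use the bi-invariant metric $\langle M,M'\rangle=\frac12\operatorname{tr}(M^{\top}M')$, with Laplacian $\Delta$ and heat semigroup $P_r$. For each value of $T$, let $F_T(U)=e^{\psi(UT)}$, and put

$$h_T=\log P_rF_T,\qquad\Phi=\frac m2E_Th_T.$$

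Then $\partial_rh_T=\Delta h_T+|\nabla h_T|^2$. Integration by parts gives

$$\frac d{dr}E_Ue^{\Phi}=E_U\Big[e^{\Phi}\Big(\frac m2E_T|\nabla h_T|^2-|\nabla\Phi|^2\Big)\Big].\tag{B.1}$$

Let $a=T/|T|$. Since $P_r$ commutes with right translations, $h_T(UV)=h_T(U)$ for every rotation $V$ that fixes $a$. Thus $\nabla h_T$ is orthogonal to every skew-symmetric $M$ with $Ma=0$. It therefore has the form $va^{\top}-av^{\top}$ with $v\perp a$. It follows that $|\nabla h_T|=|v|$ and that $\langle\nabla h_T,M\rangle=v\cdot Ma$ for every skew-symmetric $M$.

By the symmetries of the cube,

$$E_T|Ma|^2=\frac1m\sum_{i\le m}|Me_i|^2\le\frac2m|M|^2.$$

Taking $M=\nabla\Phi$, we obtain

$$|M|^2=\frac m2E_T\langle\nabla h_T,M\rangle\le\Big(\frac m2E_T|\nabla h_T|^2\Big)^{1/2}|M|.$$

So (B.1) is nonnegative.

At $r=0$, the quantity $E_Ue^\Phi$ is the left side of Lemma 3. As $r\to\infty$, it tends to $\exp\{\frac m2E_T\log E_Ue^{\psi(UT)}\}$. By Jensen's inequality, this is at most the right side. ∎
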